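# FINITE TERMINATION OF THE HIGGINS–POLAK ALGORITHM AT ISOLATED FACES OF CONVEX COMPACT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Higgins and Polak minimizes a continuously differentiable pseudo-convex function on a convex compact set while storing only an affinely independent set of contact points. It is known to converge in general and to terminate on polytopes. We prove that it terminates, with the exact solution, whenever the minimizer is unique and the smallest face containing it is finite dimensional and isolated. A face is isolated if admissible contact points outside it cannot approach it. In $\mathbb R^n$ this covers every unique minimizer in the relative interior of an arbitrary convex compact set.

The result persists when contact points are computed to a fixed relative accuracy. In $\mathbb R^n$, isolation is also necessary for termination to hold for all such functions and all accuracies. An example shows that uniqueness cannot be omitted. For exact contact points, a Lipschitz gradient and a growth condition weaker than strong convexity, we bound the number of iterations by a polynomial in the dimension of the face and two condition numbers.

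## KEY WORDS

Pseudo-convex functions, Finite termination, Barycentric coordinates, Nearest point problems.

## 1. INTRODUCTION

Consider the problem

$$\mathbf P:\qquad \min_{x\in C} f(x), \tag{1.1}$$

in which $f$ is continuously differentiable and pseudo-convex on a real Hilbert space $\mathbf H$, and the convex compact set $C$ is accessible only through *contact points*, that is, minimizers of linear functions on $C$. The sets met in practice often have infinitely many extreme points. For example, two curved convex bodies $C_1,C_2$ intersect if and only if the problem

$$\min\{\tfrac12\|x\|^2 \mid x\in C_1-C_2\} \tag{1.2}$$

has value zero. A point of small norm does not certify an intersection, whereas a simplex of contact points containing the origin does. It therefore matters whether an algorithm reaches the solution or only approaches it.

We first recall what is known. The methods of Wolfe [2], von Hohenbalken [3], and Gilbert, Johnson and Keerthi (GJK) [4] refine the Frank–Wolfe method [5]. They minimize over a simplex of contact points and then discard the vertices of weight zero. Higgins and Polak [1] added a guard step and proved convergence to the solution set for every $C$ [1, Theorem 3.4]. They strengthened this to finite termination when $C$ is a polytope [1, Theorem 4.1]. Their termination proof, like those in [2,3], rests on there being finitely many simplices.

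Most other results concern rates. For smooth strongly convex costs, linear convergence holds when the solution is interior [6] and when $C$ is a polytope [7,8,9]. Recent work sharpens the sublinear rates on curved sets [10]. Rates alone do not give termination. Dunn [11] obtained termination of the Frank–Wolfe method at a sharply exposed extreme point. Dantzig [12] represented an interior point exactly by running von Neumann's method on several perturbed problems, which requires a known inner radius.

On polytopes, Wolfe's method with the minimum norm insertion rule can take exponentially many iterations [13]. The work closest to ours is that of Fujishige, Kitahara and Végh [14]. They bound the iterations of the Lawson–Hanson nonnegative least squares method in terms of the size, norm and circuit imbalance of its matrix. Their proof shows that variables become permanently positive one after another, an idea which they trace to Tardos, Fujishige and Orlin. We use the same idea. A curved set, however, has arbitrarily flat simplices of extreme points, and so has no finite circuit imbalance.

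In this paper we show that the algorithm never selects these flat simplices inside the optimal face (Proposition 3.2). This has three consequences.

1. In [1, Theorem 4.1], the polytope may be replaced by any convex compact set on which the minimizer is unique and its face is finite dimensional and isolated (Theorem 4.1). No convexity, growth or Lipschitz condition is added.
2. In $\mathbb R^n$, isolation is exactly the condition for termination at a unique minimizer for all costs and all relative accuracies of the contact points (Theorem 4.4).
3. For exact contact points and well conditioned costs, the number of iterations has an explicit bound which involves neither a tolerance nor the number of extreme points (Theorem 5.2).

The appendix shows that uniqueness cannot be dropped from the first statement.

## 2. PRELIMINARIES

We write $co$, $aff$, $ri$ and $cl$ for convex hull, affine hull, relative interior and closure. Throughout, $C\subset\mathbf H$ is convex and compact with diameter $D>0$. The set $E\subset C$ of admissible contact points contains all extreme points of $C$.

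The function $f$ is continuously Fréchet differentiable and *pseudo-convex*: $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$. The solution set of **P** is denoted by $\Theta$. The function

$$\theta(x)\triangleq\min_{\xi\in C}\langle\nabla f(x),\xi-x\rangle \tag{2.1}$$

is continuous and nonpositive on $C$, and it vanishes exactly on $\Theta$.

A convex set $F\subset C$ is a *face* if it contains every segment of $C$ whose relative interior it meets. Every face satisfies $C\cap aff\,F=F$, so finite dimensional faces are compact. In finite dimension, each $x\in C$ lies in the relative interior of exactly one face, denoted by $F(x)$ [15, §18].

**Definition 2.1:** A face $F$ is *isolated from* a set $A\subset C$ if $F\cap cl(A\setminus F)=\emptyset$. It is *isolated* if it is isolated from $E$. ■

The face $C$ is always isolated, and so is every face when $E$ is finite. When $E$ is the set of extreme points, other examples are the flat ends of a cylinder and the base and apex of a cone.

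**Proposition 2.1:** If a finite dimensional face $F$ is isolated from $A$, then

$$s\triangleq \operatorname{dist}\big(aff\,F,\ co(A\setminus F)\big)>0, \tag{2.2}$$

where $s=\infty$ if $A\subset F$.

**Proof:** Let $Z=cl(A\setminus F)$ and $W=cl\,co\,Z$. If $W\cap F$ is nonempty, it is a compact face of $W$. By the Krein–Milman theorem it then contains an extreme point of $W$. By Milman's converse, every extreme point of $W$ lies in $Z$ [16, Theorems 3.23, 3.25]. This contradicts $Z\cap F=\emptyset$. Hence the compact set $W\subset C$ is disjoint from the closed set $aff\,F$. ■

**Definition 2.2:** Let $\rho>0$. A finite set is *$\rho$-independent* if it can be ordered as $q_0,\dots,q_p$ so that $\operatorname{dist}(q_j,aff\{q_0,\dots,q_{j-1}\})\ge\rho$ for $1\le j\le p$. ■

Such a set is affinely independent, and all its subsets are $\rho$-independent.

**Proposition 2.2:** Let $Q$ be a $\rho$-independent subset of an $m$-dimensional face. Then corresponding barycentric coordinates of any $y,y'\in aff\,Q$ differ by at most $K\|y-y'\|$, where

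$$K\triangleq (1+D/\rho)^m/D. \tag{2.3}$$

**Proof:** Let $c_0,\dots,c_p$ be the differences of the coordinates, so that $p\le m$ and $\sum c_j=0$. Put $u_j=\sum_{l=1}^jc_l(q_l-q_0)$. Then $u_p=y-y'$.

Taking the component of $u_j$ orthogonal to $q_1-q_0,\dots,q_{j-1}-q_0$ gives $\rho|c_j|\le\|u_j\|$. Hence $\|u_{j-1}\|\le(1+D/\rho)\|u_j\|$, and

$$|c_0|\le\sum_{j=1}^p|c_j|\le\frac{\|y-y'\|}{\rho}\sum_{l=0}^{p-1}(1+D/\rho)^l\le K\|y-y'\|. \qquad ■$$

## 3. ALGORITHM MODEL

The following model has a parameter $\omega$, the relative accuracy of the contact points. For $\omega=1$ it is Algorithm 4.1 of [1].

**Algorithm 3.1**

*Data:* $x_0\in E$ and $\omega\in(0,1]$.

*Step 0:* Begin with $i=0$ and $B_0=\{x_0\}$.

*Step 1:* Terminate if $\theta(x_i)=0$.

*Step 2:* Find $t_i\in E$ with $\langle\nabla f(x_i),t_i-x_i\rangle\le\omega\,\theta(x_i)$.

*Step 3:* Find an affinely independent set $B_{i+1}\subset B_i\cup\{t_i\}$ and a point $x_{i+1}\in ri\,co\,B_{i+1}$ which minimizes $f$ on $co\,B_{i+1}$ and satisfies the guard inequality

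$$f(x_{i+1})\le\min_{\zeta\in[x_i,t_i]}f(\zeta). \tag{3.1}$$

*Step 4:* Increase $i$ by one and return to Step 1. ■

A *run* is any sequence of choices permitted by these rules. Write $g_i=\nabla f(x_i)$ and $G_i=-\theta(x_i)$, and call the index $i$ *nonterminal* if $G_i>0$. Since $x_i$ is a relatively interior minimizer on $co\,B_i$,

$$\langle g_i,z-x_i\rangle=0\qquad\text{for all } z\in aff\,B_i. \tag{3.2}$$

In particular $t_i\notin aff\,B_i$. Thus Step 3 can always be carried out by minimizing $f$ on the simplex $co(B_i\cup\{t_i\})$. At a nonterminal index, pseudo-convexity gives

$$\langle g_i,x_i-\hat x\rangle>0\qquad\text{for all }\hat x\in\Theta. \tag{3.3}$$

The next result is [1, Theorem 3.4] when $\omega=1$. The same argument applies to every $\omega$.

**Proposition 3.1:** In an infinite run, $\operatorname{dist}(x_i,\Theta)\to0$.

**Proof:** Otherwise $(x_i,t_i)\to(\bar x,\bar t)$ along a subsequence, with $\theta(\bar x)<0$. Then $\langle\nabla f(\bar x),\bar t-\bar x\rangle\le\omega\theta(\bar x)<0$, so $f(\bar x+\tau(\bar t-\bar x))<f(\bar x)$ for some $\tau\in(0,1]$. The values $f(x_i)$ decrease to $f(\bar x)$. Passing to the limit in $f(x_{i+1})\le f(x_i+\tau(t_i-x_i))$ gives a contradiction. ■

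The following observation is the basis of the paper.

**Proposition 3.2:** Let $F$ be a finite dimensional face, and let $\hat x\in\Theta\cap F$. Suppose that $F$ contains the ball of $aff\,F$ with center $\hat x$ and radius $r>0$. Then, at every nonterminal index, the set

$$Q_i\triangleq(B_i\cup\{t_i\})\cap F$$

is $\omega r$-independent.

**Proof:** Let $\pi_i$ be the orthogonal projection of $g_i$ on the subspace parallel to $F$. We have

$$G_i\ge r\|\pi_i\|. \tag{3.4}$$

Indeed, if $\pi_i\neq0$, then $\hat x-r\pi_i/\|\pi_i\|\in C$. Hence $G_i\ge\langle g_i,x_i-\hat x\rangle+r\|\pi_i\|$, and (3.3) applies.

We now use induction on $i$. The set $B_i\cap F$ is $\omega r$-independent, because it has at most one point when $i=0$ and is contained in $Q_{i-1}$ otherwise. If $t_i\notin F$ or $B_i\cap F=\emptyset$, nothing remains to be proved. Otherwise, for any $z\in aff(B_i\cap F)$, Step 2, (3.2) and (3.4) give

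$$\omega G_i\le\langle g_i,z-t_i\rangle=\langle\pi_i,z-t_i\rangle\le (G_i/r)\|z-t_i\|.$$

So $\|z-t_i\|\ge\omega r$, and we may place $t_i$ last in the ordering. ■

To handle the points outside $F$, let $w_i$ be the total barycentric weight of $x_i$ on $B_i\setminus F$. When $w_i<1$, divide the remaining weights by $1-w_i$ and call the results $\lambda_i(b)$, for $b\in B_i\cap F$. Set $\lambda_i(b)=0$ for all other $b$, and define

$$y_i\triangleq\sum_b\lambda_i(b)\,b\in F. \tag{3.5}$$

Thus $b\in B_i\cap F$ if and only if $\lambda_i(b)>0$. When $y_i$ and $y_{i+1}$ are defined, both lie in $co\,Q_i$. Their barycentric coordinates with respect to $Q_i$ are $\lambda_i$ and $\lambda_{i+1}$.

**Proposition 3.3:** Let the finite dimensional face $F$ be isolated from a set $A$ containing $x_0$ and all the $t_i$, and let $s$ be given by (2.2). Then $w_i\le\operatorname{dist}(x_i,F)/s$. If $w_i<1$, then $\|y_i-x_i\|\le Dw_i$.

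**Proof:** The cases $w_i=0$ and $w_i=1$ are immediate. Otherwise $x_i=(1-w_i)y_i+w_iz$ with $z\in co(A\setminus F)$. Hence $\operatorname{dist}(x_i,aff\,F)=w_i\operatorname{dist}(z,aff\,F)\ge w_is$, and $\|y_i-x_i\|=w_i\|z-y_i\|$. ■

## 4. FINITE TERMINATION

We can now prove the main result. Case (b) with $F=C$ contains [1, Theorem 4.1]. In case (a) there may be uncountably many simplices of contact points, even within $F$.

**Theorem 4.1:** Let $C$ be a convex compact subset of a real Hilbert space, let $f$ be continuously differentiable and pseudo-convex, and let $\omega\in(0,1]$. Let $F$ be a finite dimensional face of $C$ such that either

(a) $\Theta=\{\hat x\}$ and $\hat x\in ri\,F$, or

(b) $\Theta\subset F$ and $E\cap F$ is finite.

If $F$ is isolated, then every run of Algorithm 3.1 terminates at a solution of **P**. More generally, a run terminates whenever $F$ is isolated from the set $\{x_0,t_0,t_1,\dots\}$ which that run generates.

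**Proof:** Suppose that such a run is infinite. By Propositions 3.1 and 3.3, $w_i\to0$, the points $y_i$ are defined for large $i$, and $\operatorname{dist}(y_i,\Theta)\to0$. It suffices to show that $co\,B_k$ meets $\Theta$ for some $k$. In that event $x_k\in\Theta$ and the algorithm stops, which is a contradiction.

In case (b), some set $S$ equals $B_i\cap F$ for infinitely many $i$. The compact set $co\,S$ contains the corresponding $y_i$, and therefore meets $\Theta$.

In case (a), we have $y_i\to\hat x$. Let $m=\dim F$, choose $r$ as in Proposition 3.2, and let $K$ be given by (2.3) with $\rho=\omega r$. Let $P$ be the set of points of $F$ which belong to $B_k$ for all sufficiently large $k$. Every finite subset of $P$ lies in some $B_k\cap F$. Hence $P$ has at most $m+1$ elements, and $P\subset B_k$ for large $k$. We show that $\hat x\in co\,P$.

Choose an infinite index set $I$ along which $B_i\cap F=\{b_{i,0},\dots,b_{i,p}\}$ has constant cardinality and $\lambda_i(b_{i,j})\to\nu_j$ for each $j$. Put

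$$J=\{j\mid\nu_j>0\},\qquad S_i=\{b_{i,j}\mid j\in J\},\qquad z_i=\sum_{j\in J}\nu_jb_{i,j}\in co\,S_i .$$

Since $C$ is bounded, $z_i-y_i\to0$ along $I$, and so $z_i\to\hat x$. Consequently, for all sufficiently large $i\in I$,

$$K\|y_k-z_i\|<\min_{j\in J}\nu_j\qquad\text{for every }k\ge i. \tag{4.1}$$

Fix such an $i$. We claim that $S_i\subset B_k$ for all $k\ge i$. This holds for $k=i$. If it holds for $k$, then both $z_i$ and $y_{k+1}$ lie in $co\,Q_k$. By Propositions 3.2 and 2.2, together with (4.1),

$$\lambda_{k+1}(b_{i,j})\ge\nu_j-K\|y_{k+1}-z_i\|>0\qquad(j\in J).$$

Hence $S_i\subset B_{k+1}$, which proves the claim.

It follows that $z_i\in co\,P$ for all large $i\in I$. Since $co\,P$ is closed, it contains $\hat x$. ■

**Corollary 4.2:** Let $C\subset\mathbb R^n$ be any convex compact set. Every run terminates in each of the following cases.

(i) The minimizer is unique and lies in $ri\,C$.

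(ii) The cost is a convex quadratic and $\Theta$ meets $ri\,C$.

(iii) We have $\omega=1$ and $\Theta=\{\hat x\}$, and for some $c>0$,

$$\langle\nabla f(\hat x),x-\hat x\rangle\ge c\operatorname{dist}(x,F(\hat x))\qquad\text{for all }x\in C.$$

**Proof:** (i) Take $F=C$.

(ii) Up to a constant, $f=\varphi\circ M$, where $M$ is linear and $\varphi(\xi^0,\xi)=\xi^0+\frac12\|\xi\|^2$. Any two minimizers of $\varphi$ on $MC$ have the same $\xi$ by strict convexity, and hence the same $\xi^0$. The unique minimizer lies in $M(ri\,C)=ri\,MC$.

The images $Mx_i,Mt_i,MB_i$ form a run for $\varphi$ on $MC$, with all points of $MC$ admissible. Only affine independence needs to be checked. It follows by induction, because $\nabla\varphi(Mx_i)$ strictly separates $Mt_i$ from $aff\,MB_i$. Now apply (i).

(iii) In an infinite run, $\varepsilon_i=\|g_i-\nabla f(\hat x)\|\to0$. Let $z$ be the point of $F(\hat x)$ nearest to $t_i$. Since $\hat x\in ri\,F(\hat x)$, we have $\langle\nabla f(\hat x),z-\hat x\rangle=0$. Therefore

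$$0\ge\langle g_i,t_i-z\rangle\ge(c-\varepsilon_i)\|t_i-z\|.$$

So all but finitely many $t_i$ lie in $F(\hat x)$, and the last assertion of Theorem 4.1 applies. ■

Part (iii) extends the sharpness condition of [11] from points to faces. It applies, for example, to a unique minimizer with nonzero gradient inside the flat side of a half ball, although that face is not isolated.

Some condition on the face is needed even when $\omega=1$. Take $f(\xi^0,\xi)=\xi^0+\frac12\xi^2$ on $\{(\xi^0,\xi)\in\mathbb R^2\mid\xi^2\le\xi^0\le1\}$. At $(a^2,a)$, with $a\ne0$, the contact point is $(a^2/4,-a/2)$. The gradient at the contact point is orthogonal to the chord joining the two points. So each iteration replaces $a$ by $-a/2$, and the run is infinite.

We next construct an infinite run at every face which is not isolated. The cost function is supplied by the following interpolation result.

**Proposition 4.3:** Let $Z\subset\mathbb R^n$ be nonempty, convex and compact, and let $\{x_i\}$ be a sequence with $\operatorname{dist}(x_i,Z)\to0$. Let $\alpha_i$ be affine functions such that

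$$\alpha_i(x_i)=0,\qquad \sup\{\alpha_i(y)\mid y\in Z\cup\{x_{i+1},x_{i+2},\dots\}\}<0. \tag{4.2}$$

Then there is a convex function $f$ with Lipschitz gradient, minimized over $\mathbb R^n$ exactly on $Z$, such that each $\nabla f(x_i)$ is a positive multiple of $\nabla\alpha_i$.

**Proof:** Normalize so that $\|\nabla\alpha_i\|=1$. Choose positive numbers $\gamma_i\downarrow0$ such that the supremum in (4.2) is at most $-3\gamma_i$. Let $U_i$ be the closed ball with center $x_i$ and radius $\gamma_i$, and set

$$\ell_i=\alpha_i+2\gamma_i,\qquad d_i=\operatorname{dist}(\cdot,Z)-\gamma_i-\sup_{j\ge i}\operatorname{dist}(x_j,Z).$$

On $U_i$ we have $\ell_i\ge\gamma_i$, as well as $\ell_j\le0$ for $j<i$ and $d_j\le0$ for $j\le i$.

Let $\Gamma$ be a common upper bound for all the $\ell_j$ and $d_j$ on the bounded set $\bigcup U_i$. Choose decreasing numbers $c_i\in(0,\gamma_i]$ with $\Gamma c_{i+1}\le c_i\gamma_i$, and define

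$$h=\sup_j\ c_j\max\{\ell_j,d_j,0\}.$$

This function is finite and convex, vanishes on $Z$, and is positive elsewhere. Moreover $h\ge c_i\ell_i$ everywhere, with equality on $U_i$. Thus $v_i=c_i\nabla\alpha_i$ is a subgradient of $h$ at the point $x_i-v_i\in U_i$.

Let $f(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope of $h$ [15, §31]. It is convex, has a 1-Lipschitz gradient, and has the same minimizers as $h$. Also, $\nabla f(x)=v$ if and only if $v\in\partial h(x-v)$. Hence $\nabla f(x_i)=v_i$. ■

**Theorem 4.4:** Let $C\subset\mathbb R^n$ be convex and compact, and let $\hat x\in C$. The following are equivalent.

(i) The face $F(\hat x)$ is isolated.

(ii) For every $\omega\in(0,1]$ and every continuously differentiable pseudo-convex $f$ with $\Theta=\{\hat x\}$, every run of Algorithm 3.1 terminates.

If (i) fails, then (ii) fails for some $\omega$ and some convex $f$ with Lipschitz gradient.

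**Proof:** Theorem 4.1 shows that (i) implies (ii). Suppose that (i) fails. With $F=F(\hat x)$, there are then points $e_k\in E\setminus F$, $k\geq1$, which converge to some $b\in F$.

*A simplex containing $\hat x$.* There is a set $S=\{v_1,\dots,v_p\}\subset E\cap F$ such that $v_1,\dots,v_p,b$ are affinely independent and $\hat x\in ri\,co(S\cup\{b\})$. If $b=\hat x$, take $S=\emptyset$. Otherwise the ray from $b$ through $\hat x$ leaves $F$ at a point $z\neq\hat x$. Since the ray cannot be continued in $F$, we have $b\notin F(z)$, and hence $b\notin aff\,F(z)$. By the theorems of Minkowski and Carathéodory, we may take for $S$ an affinely independent set of extreme points of $F(z)$ with $z\in ri\,co\,S$.

Let $\lambda>0$ be the barycentric coordinate of $\hat x$ at $b$, and put $z_k=\hat x+\lambda(e_k-b)$. For $0\le j\le p$, let $\beta_j$ be an affine function on $\mathbb R^n$ which equals $0$ at $v_1,\dots,v_j$ and $-1$ at $v_{j+1},\dots,v_p,b$. Then $\beta_j(\hat x)<0$.

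*Affine functions vanishing on $S\cup\{e_k\}$.* Every proper face of a convex compact subset of $\mathbb R^n$ lies in a proper exposed face. Hence there are faces $F=F_0\subset\dots\subset F_q=C$ and affine functions $\sigma_1,\dots,\sigma_q$ such that $\sigma_j=0$ on $F_{j-1}$ and $\sigma_j>0$ on $F_j\setminus F_{j-1}$.

After passing to a subsequence, all the $e_k$ lie in one set $F_l\setminus F_{l-1}$. Write $\sigma=\sigma_l$. Since $0<\sigma(e_k)\to0$, we may also assume that, for all $j$ and $k$,

$$\sigma(e_{k+1})\le\tfrac18\sigma(e_k),\qquad|\beta_p(e_k)+1|\le\tfrac13,\qquad\beta_j(z_k)\le\tfrac12\beta_j(\hat x). \tag{4.3}$$

The affine function

$$\beta_p-\frac{\beta_p(e_k)}{\sigma(e_k)}\,\sigma \tag{4.4}$$

is at least $\beta_p$ on $F_l$. For any affine $\alpha$, compactness gives $\min_{F_j}(\alpha+M\sigma_j)\to\min_{F_{j-1}}\alpha$ as $M\to\infty$. We may therefore add to (4.4), in succession, large multiples of $\sigma_{l+1},\dots,\sigma_q$. This gives an affine function $\alpha_k$ which agrees with (4.4) on $F_l$ and satisfies $\min_C\alpha_k\ge\min_C\beta_p-1$.

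By construction, $\alpha_k$ vanishes on $S\cup\{e_k\}$, and $\alpha_k(b)=-1$. From (4.3),

$$\alpha_k(e_j)\le-\tfrac23+\tfrac16=-\tfrac12\quad(j>k),\qquad\alpha_{k+1}(e_k)\ge-\tfrac43+\tfrac{16}3>0. \tag{4.5}$$

Hence $\alpha_k(\hat x)=-\lambda$, and $\alpha_k(z_j)=\lambda\alpha_k(e_j)\le-\lambda/2$ for $j>k$.

*The run.* Let the sets $B_i$ be, in order,

$$\{v_1\},\ \{v_1,v_2\},\ \dots,\ S,\ S\cup\{e_1\},\ S\cup\{e_2\},\ \dots$$

If $p=0$, the list starts with $\{e_1\}$. These sets are affinely independent. Let the iterates be the centroids of the first $p$ sets, followed by $z_1,z_2,\dots$. Then $x_i\in ri\,co\,B_i$ and $x_i\to\hat x$.

Attach to these iterates the functions $\beta_1,\dots,\beta_p,\alpha_1,\alpha_2,\dots$. The estimates above give (4.2) with $Z=\{\hat x\}$. Let $f$ be the function supplied by Proposition 4.3.

The function attached to $x_{i+1}$ vanishes on $B_{i+1}$ and is nonnegative on $B_i$. So $x_{i+1}$ minimizes $f$ on $co(B_i\cup B_{i+1})$, and Step 3 is satisfied, with $t_i$ the point of $B_{i+1}\setminus B_i$.

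The function attached to $x_i$ is at most $-\frac12$ at $t_i$. All the attached functions have a common lower bound $-\Gamma\le-1$ on $C$. So $\theta(x_i)<0$, and Step 2 is satisfied with $\omega=1/(2\Gamma)$. The run is infinite. ■

This construction uses inexact contact points. We do not claim that isolation is necessary if only $\omega=1$ is allowed.

## 5. APPLICATION

We now apply the results of Section 3 to well conditioned costs, for which the iterations can be counted. We then specialize to nearest point problems. Throughout this section $\omega=1$.

**Assumption 5.1:** The minimizer $\hat x$ is unique and lies in the relative interior of an isolated face $F$ of finite dimension $m$. The gradient of $f$ is $L$-Lipschitz on $C$. For some $\mu\in(0,L]$,

$$\langle\nabla f(x),x-\hat x\rangle\ge\sqrt{2\mu\,(f(x)-f(\hat x))}\ \|x-\hat x\|\qquad\text{for all }x\in C. \tag{5.1}$$

We put $\kappa\triangleq L/\mu$. ■

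Inequality (5.1) does not require convexity. It holds for a $\mu$-strongly convex $f$, because its left side is then at least $f(x)-f(\hat x)+\frac\mu2\|x-\hat x\|^2$.

The geometry enters through a number $\delta\in(0,D]$, which may be chosen in either of two ways.

(A) In general, take $r\le D$ as in Proposition 3.2 and $s$ as in (2.2) with $A=E$. Put $\delta=r/(1+D/s)$. If $F=C$, this gives $\delta=r$.

(B) If $E$ is finite, put $\delta=\min\operatorname{dist}(F',co(E\setminus F'))$, where $F'$ ranges over the nonempty proper faces of $C$. This is the facial distance of Peña and Rodríguez [8]. It does not depend on $\hat x$.

**Proposition 5.1:** With either choice, at every nonterminal index the set $Q_i$ is $\delta$-independent, and

$$\delta w_i\le\|x_i-\hat x\|,\qquad\delta\langle g_i,x_i-\hat x\rangle\le G_i\|x_i-\hat x\|. \tag{5.2}$$

**Proof:** (A) Since $\delta\le\min\{r,s\}$, Propositions 3.2 and 3.3 give everything except the last inequality. If $w_i=1$, that inequality follows from $\|x_i-\hat x\|\ge\delta$ and $\langle g_i,x_i-\hat x\rangle\le G_i$. Otherwise (3.2), (3.4) and Proposition 3.3 give

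$$\langle g_i,x_i-\hat x\rangle=\langle\pi_i,y_i-\hat x\rangle\le(G_i/r)(1+D/s)\|x_i-\hat x\|.$$

(B) We use an exchange argument from [8]. Regard the barycentric coordinates of $x_i$ as a probability vector $\eta$ on $E$. Given $y\in C\setminus\{x_i\}$, choose a probability vector $\nu$ representing $y$ for which $2\gamma=\|\nu-\eta\|_1$ is least. Write $\nu-\eta=\gamma(a-b)$, where $a$ and $b$ are probability vectors with disjoint supports. Let $u$ and $v$ be the points which they represent. Then $y-x_i=\gamma(u-v)$ and $v\in co\,B_i$.

No point $e$ in the support of $b$ lies in $F(u)$. Otherwise $u$ would have a representation $a'$ with $a'_e>0$, and the probability vector $\eta+\gamma(a'-b)$ would represent $y$ and be closer to $\eta$. Thus $\|u-v\|\ge\delta$. Using (3.2), we obtain

$$\gamma\le\|y-x_i\|/\delta,\qquad\langle g_i,x_i-y\rangle\le\gamma G_i. \tag{5.3}$$

For $y=\hat x$, the vector $\nu$ is supported in $F$. So $w_i\le\gamma$, and (5.2) follows.

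Next let $z\in aff\,B_i$. For small $\varepsilon>0$, the point $y=x_i+\varepsilon(t_i-z)$ lies in $C$, and $\langle g_i,x_i-y\rangle=\varepsilon G_i$. Then (5.3) gives $\|t_i-z\|\ge\delta$. The induction in Proposition 3.2 now shows that $Q_i$ is $\delta$-independent. ■

**Theorem 5.2:** Suppose that Assumption 5.1 holds and that $\omega=1$. Put

$$\chi=\kappa(D/\delta)^2,\qquad\Lambda=1+D/\delta,\qquad T=\Big\lceil4\chi\ln\big(13(m+1)\chi\sqrt\kappa\,\Lambda^{m+1}\big)\Big\rceil .$$

Then every run terminates with $x_N=\hat x$, where

$$N\le1+(m+1)T=O\Big((m+1)\,\chi\,\big[(m+1)\ln\Lambda+\ln\kappa\big]\Big). \tag{5.4}$$

**Proof:** By Theorem 4.1 the run has a last index $N$. Since $x_N=\hat x\in F$, we have $B_N\subset F$ and $w_N=0$. Put $h_i=f(x_i)-f(\hat x)$ and $R_i=\sqrt{2h_i/\mu}$.

*Linear decrease.* This part follows the usual argument [6,7]. By (5.1), the function $\sqrt{f-f(\hat x)}$ increases at a rate of at least $\sqrt{\mu/2}$ along every segment of $C$ leaving $\hat x$. Hence $\|x_i-\hat x\|\le R_i$.

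For $i<N$, (5.1) and (5.2) give $G_i\ge\delta\sqrt{2\mu h_i}$, and the guard inequality gives

$$h_{i+1}\le h_i-\tau G_i+\tfrac12LD^2\tau^2\qquad(0\le\tau\le1).$$

The Lipschitz condition also gives $h_0\le G_0+LD^2/2$. Taking $\tau=1$, we get $h_1\le LD^2$. For $i\ge1$ we may therefore take $\tau=\delta\sqrt{\mu h_i}/(LD^2)\le1$. This yields $h_{i+1}\le(1-1/(2\chi))h_i$, and so

$$R_{i+1}\le\big(1-1/(4\chi)\big)R_i\qquad(1\le i<N). \tag{5.5}$$

For a finite set $S\subset F$, put $d(S)=\operatorname{dist}(\hat x,co\,S)$, with $d(\emptyset)=D$. The gradient $\nabla f(\hat x)$ is orthogonal to $F-\hat x$. So if $\emptyset\neq S\subset B_i\cap F$, then $h_i\le Ld(S)^2/2$. Together with $h_1\le LD^2$, this gives

$$R_i\le\sqrt{2\kappa}\,d(S)\qquad(i\ge1,\ S\subset B_i\cap F). \tag{5.6}$$

*A new permanent point every $T$ iterations.* Call $b$ *settled at $k$* if $b\in B_j\cap F$ for all $j$ with $k\le j\le N$. Let $i\ge1$ and $k=i+T\le N$, and let $S$ be a set of points settled at $i$. We claim that some point outside $S$ is settled at $k$.

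Put $d=d(S)$, which is positive by (5.6). Since $9\sqrt2<13$, (5.5) and (5.6) give

$$R_k<\frac{d}{9(m+1)\chi\Lambda^{m+1}}. \tag{5.7}$$

In particular $R_k<\delta$. Hence, for $k\le j\le N$, we have $w_j<1$ and $\|y_j-\hat x\|\le\Lambda R_j$. Apply Proposition 2.2 to each of $Q_k,\dots,Q_{j-1}$, and sum using (5.5). For every $b$,

$$|\lambda_j(b)-\lambda_k(b)|\le\frac{\Lambda^m}{D}\sum_{l=k}^{j-1}\|y_{l+1}-y_l\|\le\frac{8\chi\Lambda^{m+1}R_k}{D}<\frac{8d}{9(m+1)D}. \tag{5.8}$$

Let $\nu=\sum_{b\notin S}\lambda_k(b)$. Then $d\le\|y_k-\hat x\|+\nu D$. This is clear if $\nu=1$, and otherwise it holds because $y_k$ is within $\nu D$ of $co\,S$. By (5.7), it follows that $\nu>8d/(9D)$.

The set $B_k\cap F$ has at most $m+1$ elements. So some $b\notin S$ has $\lambda_k(b)>8d/(9(m+1)D)$. By (5.8) this point is settled at $k$, which proves the claim.

*Conclusion.* Suppose that $N>k=1+(m+1)T$. Apply the claim $m+1$ times, starting from $i=1$ and $S=\emptyset$. Then $B_k$ contains $m+1$ affinely independent points of $F$, and so $\hat x\in aff\,B_k$. This makes (3.2) and (3.3) contradictory. ■

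Now let $f(x)=\frac12\|x-c\|^2$, for which $\kappa=1$. The GJK algorithm minimizes $f$ on $co(B_i\cup\{t_i\})$, so it is an instance of Algorithm 3.1.

Wolfe's method [2] begins iteration $i$ with $z=x_i$ and $Q=B_i\cup\{t_i\}$, and computes the minimizer $u$ of $f$ on $aff\,Q$. If $u\in ri\,co\,Q$, it returns $(u,Q)$. Otherwise it moves $z$ along $[z,u]$ as far as $co\,Q$ permits, deletes from $Q$ a point of weight zero, and repeats. It performs no line search, but it is also an instance of the model.

**Proposition 5.3:** Wolfe's method satisfies the guard inequality (3.1).

**Proof:** The first point $u$ satisfies $f(u)<f(x_i)$. By (3.2) and convexity, it has a positive coordinate at $t_i$. The first move therefore has positive length, and $f(z)<f(x_i)$ from then on. Thus $z\notin co\,B_i$, and $t_i$ is never deleted.

Consider a move from $z$ to $z'\in[z,u]$, and let $q$ minimize $f$ on $[z,t_i]$. Then $f(u)\le f(q)$. In the triangle with vertices $z,u,t_i$, the segments $[q,u]$ and $[z',t_i]$ intersect. At a common point, $f\le f(q)$ by convexity. So $\min_{[z,t_i]}f$ never increases. The returned point minimizes $f$ on an affine set containing the last segment $[z,t_i]$, which proves (3.1). ■

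**Corollary 5.4:** Let $f(x)=\frac12\|x-c\|^2$ on $\mathbb R^n$. With exact contact points, the following hold for the Higgins–Polak, GJK and Wolfe algorithms.

(i) Suppose that the convex compact set $C$ contains the ball with center $c$ and radius $r$. Then $c$ is expressed exactly as a convex combination of at most $n+1$ points of $E$ within $O(n^2(D/r)^2\ln(D/r))$ iterations.

(ii) Suppose that $C$ is a polytope with vertex set $E\subset\{0,1\}^n$. Suppose also that $C$ is described by linear equations and by inequalities with integer data whose coefficient vectors have norm at most $a$, where $a\ge1$. Then, for every $c\in\mathbb R^n$, the nearest point is found within $O(n^5a^2\ln(2na))$ iterations.

**Proof:** (i) Use choice (A) with $F=C$.

(ii) A proper face is obtained from $C$ by making at most $n$ of the inequalities tight. The sum of their slacks vanishes on the face, is at least $1$ at every other vertex, and is $na$-Lipschitz. So choice (B) gives $\delta\ge1/(na)$, while $D\le\sqrt n$. ■

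Part (i) applies to (1.2) whenever the interiors of the two bodies overlap. Part (ii) gives a bound which is polynomial in $n$ alone for Birkhoff, matching and matroid polytopes.

## 6. CONCLUSION

Finite termination of the Higgins–Polak algorithm does not depend on having finitely many extreme points. For a unique minimizer, it follows from isolation of the finite dimensional optimal face. In $\mathbb R^n$ this condition is also necessary if termination is required for all costs and all relative accuracies.

Two questions remain open here. We have no geometric characterization of termination for exact contact points alone. We also do not know whether the quadratic dependence on $m$ in (5.4) is needed.

## APPENDIX: A counter example

We show that Corollary 4.2(i) fails if one assumes only that $\Theta$ meets the interior of $C$. In the example, $C$ is the unit ball of $\mathbb R^3$, the contact points are exact, and $f$ is convex with Lipschitz gradient. The iterates also fail to converge. Nonconvergent iterates for the ordinary Frank–Wolfe method were constructed by Bolte, Combettes and Pauwels [17].

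For $k\ge0$, let $\phi_k=\frac\pi6(1+2^{-k})$ and

$$a_k=\big(\sin\phi_k\cos\tfrac{2\pi k}3,\ \sin\phi_k\sin\tfrac{2\pi k}3,\ \cos\phi_k\big). \tag{A.1}$$

This sequence has three accumulation points. Let $Z$ be the tetrahedron spanned by them and $(0,0,1)$. It has nonempty interior.

The function $\psi(u,v)=\cos u\cos v-\frac12\sin u\sin v$ is strictly decreasing in each variable on $[0,\pi/2)$. We have $\langle a_j,a_k\rangle\ge\psi(\phi_j,\phi_k)$, with equality when $j\not\equiv k\pmod 3$.

Put $\alpha_k(x)=\langle a_{k+1},a_k-x\rangle$. For $j>k$,

$$\alpha_k(a_j)\le\psi(\phi_{k+1},\phi_k)-\psi(\phi_{k+1},\phi_{k+1})<0. \tag{A.2}$$

The same bound holds at the accumulation points and at $(0,0,1)$, and hence on $Z$. Proposition 4.3 gives a convex $f$ with $\Theta=Z$ for which $\nabla f(a_k)$ is a positive multiple of $-a_{k+1}$. Thus $a_{k+1}$ is the only contact point at $a_k$. Furthermore,

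$$\alpha_{k+1}(a_k)=\psi(\phi_{k+2},\phi_{k+1})-\psi(\phi_{k+2},\phi_k)>0, \tag{A.3}$$

so $a_{k+1}$ is the only minimizer of $f$ on $[a_k,a_{k+1}]$. Starting from $a_0$, the algorithm is therefore forced to take $x_k=a_k$ and $B_k=\{a_k\}$ for every $k$.

The same example shows that Theorem 4.1 admits no iteration bound depending only on $C$ and $\hat x$. Fix $N$ and a point $\hat x$ in the interior of $Z$, and choose $u\neq0$ with $\hat x+u\in Z$. Follow $a_0,\dots,a_N$ by the points $x_j=\hat x+2^{-j}u$ for $j>N$, with the affine functions $\langle u,\cdot-x_j\rangle$. Apply Proposition 4.3 with $\{\hat x\}$ in place of $Z$. The resulting cost has $\hat x$ as its only minimizer, and its run from $a_0$ begins with $a_0,\dots,a_N$.

## REFERENCES

[1] Higgins, J. E. and Polak, E., "Minimizing Pseudo-Convex Functions on Convex Compact Sets," Memorandum UCB/ERL M88/22, University of California, Berkeley (1988).

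[2] Wolfe, P., "Finding the Nearest Point in a Polytope," *Mathematical Programming* 11, pp. 128–149 (1976).

[3] von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes," *Mathematical Programming* 9, pp. 189–206 (1975).

[4] Gilbert, E. G., Johnson, D. W. and Keerthi, S. S., "A Fast Procedure for Computing the Distance Between Complex Objects in Three-Dimensional Space," *IEEE J. Robotics and Automation* 4, pp. 193–203 (1988).

[5] Frank, M. and Wolfe, P., "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly* 3, pp. 95–110 (1956).

[6] Guélat, J. and Marcotte, P., "Some Comments on Wolfe's 'Away Step'," *Mathematical Programming* 35, pp. 110–119 (1986).

[7] Lacoste-Julien, S. and Jaggi, M., "On the Global Linear Convergence of Frank-Wolfe Optimization Variants," arXiv:1511.05932 (2015).

[8] Peña, J. and Rodríguez, D., "Polytope Conditioning and Linear Convergence of the Frank–Wolfe Algorithm," *Mathematics of Operations Research* 44, pp. 1–18 (2019).

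[9] Wirth, E., Peña, J. and Pokutta, S., "Fast Convergence of Frank-Wolfe Algorithms on Polytopes," arXiv:2406.18789 (2024).

[10] Pokutta, S., "Frank-Wolfe Beyond 1/t Convergence," arXiv:2604.28006 (2026).

[11] Dunn, J. C., "Rates of Convergence for Conditional Gradient Algorithms Near Singular and Nonsingular Extremals," *SIAM J. Control and Optimization* 17, pp. 187–211 (1979).

[12] Dantzig, G. B., "Bracketing to Speed Convergence Illustrated on the von Neumann Algorithm for Finding a Feasible Solution to a Linear Program with a Convexity Constraint," Technical Report SOL 92-6, Stanford University (1992).

[13] De Loera, J., Haddock, J. and Rademacher, L., "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential," arXiv:1710.02608 (2017).

[14] Fujishige, S., Kitahara, T. and Végh, L. A., "An Update-and-Stabilize Framework for the Minimum-Norm-Point Problem," arXiv:2211.02560 (2022).

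[15] Rockafellar, R. T., *Convex Analysis*, Princeton University Press (1970).

[16] Rudin, W., *Functional Analysis*, 2nd ed., McGraw-Hill (1991).

[17] Bolte, J., Combettes, C. W. and Pauwels, E., "The Iterates of the Frank–Wolfe Algorithm May Not Converge," *Mathematics of Operations Research* 49 (2024).
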